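# The Limits of Sliding: An Exact Depth Hierarchy for Spectrally Bounded Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent scaling theory suggests that hidden units can be moved between the depth and width of a residual network at little cost, an operation that Zhou and Bordelon call *sliding*. We determine how far this exchange can go when the network's function must be reproduced and all weights may be chosen afresh. The target is their residual MLP at initialization, in the SDE scaling, on Gaussian inputs whose dimension is at least proportional to the residual width $N$. The approximant is any residual MLP with $L$ blocks, unlimited hidden width and 1-Lipschitz activations, subject to a spectral bound $B$ and a residual width of at most $BN$. For fixed $L$, with $B\to\infty$ and $B=N^{o(1)}$, the least mean-square error converges to an explicit constant. For a ReLU target of diverging depth, this constant has order $\Lambda^{L+1}/(L+1)!$ for an explicit $\Lambda>0$, whereas sliding gives order $1/L$. Networks with $L$ times as many hidden units as the target approach the optimum, and further width does not improve it. Within this class, every pair of consecutive depths is separated.

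## 1 Introduction

### 1.1 Motivation and prior work

A residual network (He et al., 2016) can be enlarged by adding blocks or by widening them. Scaling limits indicate that these choices are often interchangeable. With residual width $N_\flat$ and $K$ hidden units in total, Chizat (2025) and Chaintron et al. (2026) obtain an ODE description of training when $N_\flat/K\to0$. That limit loses the random variation across depth that Yang et al. (2024) call feature diversity.

Zhou and Bordelon (2026) retain this variation by keeping $N_\flat/K$ positive, which leads to an SDE description. They argue that gluing the same units into $L$ wider blocks contributes an error of order $1/L$ to macroscopic statistics. Their estimate makes no claim that the regrouped networks compute the same function. They also find that regrouping changes performance, and leave open when depth should be preferred to width.

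Depth separation theory addresses related questions. Eldan and Shamir (2016) and Daniely (2017) separate one hidden layer from two. Parkinson et al. (2024) separate the same depths at unlimited width under a norm constraint. Telgarsky (2016) separates widely different depths using rapidly oscillating functions, and Cohen et al. (2016) use ranks of tensor flattenings for networks with product pooling. For general networks of polynomial size, separations at higher constant depths meet barriers from circuit complexity (Vardi and Shamir, 2020).

On the constructive side, a deep forward pass can be approximated by a few parallel Jacobi or Newton iterations (Song et al., 2021; Danieli et al., 2023; Gonzalez et al., 2025). These results concern particular algorithms and do not identify the best shallow network.

### 1.2 Perspective and main findings

We treat sliding as one way to approximate a deep network by a shallower one, and optimize over the alternatives. The approximant may use new weights, new activations and any number of hidden units. It must obey a spectral bound, in the spirit of the feature-learning condition of Yang et al. (2023), and its residual width may exceed the target's only by the same factor. The bound may grow like a small power of the width.

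For a target at initialization on high-dimensional Gaussian inputs, we find the exact limiting error at every depth (Theoretical Result 1). For a deep ReLU target, the $1/L$ error of sliding can be reduced to a factorially small error, and no further (Theoretical Result 2). Some functions computed by $L+1$ blocks are approximated by such $L$-block networks hardly better than by zero (Theoretical Result 3). We know of no earlier exact error formula of this kind, or separation of all consecutive depths under such constraints.

The proof expands the derivatives of a network over trees that record where the chain rule branches. A network with $L$ blocks produces only trees of height at most $L$. This alone is insufficient, since two blocks acting on the same coordinates can merge into a single activation. In the target, however, each unit is only weakly coupled to each later unit. We show that this makes its tall trees nearly orthogonal to the short trees of every admissible approximant. The short trees of the target can be reproduced, so the optimal error equals the energy of its tall trees.

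Several ingredients have precedents. Hermite expansions of deep kernels and their branching interpretation appear in Daniely et al. (2016) and Liang and Tran-Bach (2022). Jones and Pesenti (2024) use tree expansions for iterative algorithms, and flattenings identify trees in phylogenetics (Allman and Rhodes, 2008). Our construction is a Newton iteration with a frozen Jacobian, combined with conditional expectations as in approximate message passing (Bayati and Montanari, 2011).

## 2 Regrouping and the best shallow approximation

Write $N=N_\flat$. The **target** has $J$ blocks of $N_\sharp$ units, so that $K=JN_\sharp$:

$$
h_0=U_0x,\qquad h_j=h_{j-1}+V_j\,\phi(U_jh_{j-1}),\qquad F(x)=h_J\in\mathbb R^N. \tag{1}
$$

The entries of $U_0$, $U_j$ and $V_j$ are independent centered Gaussians with variances $1/D$, $1/N$ and $\beta_0^2N/K^2$. This is the residual MLP of Zhou and Bordelon before its readout.

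**Standing assumptions.** The activation $\phi$ is 1-Lipschitz and $x\sim\mathcal N(0,I_D)$. As $N\to\infty$, the ratio $N/D$ stays bounded and $N/K\to\alpha\in(0,\infty)$. We set $c=\beta_0^2\alpha>0$. The depth $J$ is either fixed or tends to infinity at any rate, which allows $N_\sharp=1$.

An **approximant** has $L$ blocks and a residual stream of width $n$:

$$
y_0=W_{\rm in}x,\qquad y_\ell=y_{\ell-1}+\tilde V_\ell\,\psi_\ell(\tilde U_\ell y_{\ell-1}),\qquad G(x)=W_{\rm out}y_L+b. \tag{2}
$$

Each block has any finite number of units. Each unit has its own 1-Lipschitz activation, so biases and linear units are included. Let $\mathcal G_L(B)$ consist of these maps with

$$
n\le BN,\qquad \|W_{\rm in}\|,\ \|W_{\rm out}\|\le B,\qquad \|\tilde V_\ell\|\,\|\tilde U_\ell\|\le B\quad\text{for all }\ell, \tag{3}
$$

where $\|\cdot\|$ is the operator norm. With high probability, every gluing of the target into $L$ blocks belongs to this class for a constant $B$. Define

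$$
\|G\|_{\rm rms}^2=\frac1N\,\mathbb E_x\|G(x)\|^2,\qquad
\operatorname{err}_L(B)=\inf_{G\in\mathcal G_L(B)}\|F-G\|_{\rm rms}^2 .
$$

The infimum is taken after the target's weights are drawn, so $G$ may depend on them arbitrarily.

The answer is expressed through $\kappa_C(r)=\mathbb E[\phi(Z)\phi(Z')]$, where $Z,Z'$ are centered jointly Gaussian variables with variance $C$ and covariance $r$. Primes on $\kappa_C$ denote derivatives in $r$. For depth $\tau\in[0,1]$, consider

$$
\begin{aligned}
\dot C&=c\,\kappa_C(C), & C(0)&=1,\\
\dot R_{-1}&=c\,\kappa_C(R_{-1}), & R_{-1}(0)&=0,\\
\dot R_\ell&=c\left[\kappa_C(R_{\ell-1})+\kappa_C'(R_{-1})(R_\ell-R_{\ell-1})\right], & R_\ell(0)&=1\quad(\ell\ge0).
\end{aligned}\tag{4}
$$

Let $\mathcal E_L$ be the final value of $C-R_L$. We use the solution of (4) when $J\to\infty$, and its explicit Euler scheme with $J$ equal steps when $J$ is fixed.

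**Theoretical Result 1 (Exact error at every depth).** *Under the standing assumptions, fix $L\ge0$ and $\varepsilon>0$. There are $B_0<\infty$ and $\gamma>0$ such that, for all large $N$, with probability at least $1-\varepsilon$,*

$$
\mathcal E_L-\varepsilon\le\operatorname{err}_L(N^\gamma)\le\operatorname{err}_L(B_0)\le\mathcal E_L+\varepsilon .
$$

*The upper bound is achieved with $K$ units per block and residual width $N+LK$. In particular, $\operatorname{err}_L(B)\to\mathcal E_L$ in probability whenever $B\to\infty$ and $B=N^{o(1)}$.*

Appendix B gives the construction, Appendix C the lower bound, and Appendix D the passage to diverging target depth.

For ReLU, the rate depends on one angle. Define $\theta$ and $\Lambda>0$ by

$$
\frac{d}{d\tau}\cos\theta=\frac{c}{2\pi}(\sin\theta-\theta\cos\theta),\quad \theta(0)=\frac\pi2,\qquad
\Lambda=-\log\bigl(\sin\theta(1)-\theta(1)\cos\theta(1)\bigr). \tag{5}
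$$

Here $\theta(1)$ is the limiting angle between the target's outputs on two independent inputs.

**Theoretical Result 2 (Optimal rate versus sliding).** *Let $\phi$ be ReLU and $J\to\infty$. There are $b_1,b_2>0$, depending only on $c$, such that for every $L\ge1$,*

$$
b_1\frac{\Lambda^{L+1}}{(L+1)!}\le\mathcal E_L\le e^{c/2}\frac{\Lambda^{L+1}}{(L+1)!}.
$$

*If $F^{[L]}$ glues the target into $L$ consecutive groups of nearly equal size, then every limit point of $\mathbb E\|F-F^{[L]}\|^2_{\rm rms}$ lies in $[c^2/(16L),\,b_2/L]$.*

At finite target depth, not even one block can be removed without loss.

**Theoretical Result 3 (Every block counts).**

*(a) If $J$ is fixed and $\phi$ is not affine, then $\mathcal E_0>\mathcal E_1>\dots>\mathcal E_J=0$.*

*(b) Let $D=N$. For every $L\ge0$ and $\varepsilon>0$, there are $B_0<\infty$ and $\gamma>0$ with the following property. For all large $N$, some $F^\star\in\mathcal G_{L+1}(B_0)$ with $\|F^\star\|_{\rm rms}=1$ satisfies*

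$$
\|F^\star-G\|_{\rm rms}^2\ge1-\varepsilon\qquad\text{for every }G\in\mathcal G_L(N^\gamma).
$$

These two results are proved in Appendices D and E.

## 3 Consequences for network shape

### 3.1 How much can sliding be improved?

Take the large-width limit of a deep ReLU target. Sliding needs order $1/\varepsilon$ blocks to reach mean-square error $\varepsilon$. By Result 2, the best spectrally bounded approximant needs

$$
(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}
$$

blocks as $\varepsilon\to0$. It gains by using every target unit once in each block, and by computing all linear propagation in advance.

With an independent Gaussian readout, our error is proportional to the mean-square logit difference. Zhou and Bordelon measure the corresponding difference on CIFAR-10 in their coupled regrouping experiment, where the input dimension also exceeds the residual width.

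### 3.2 When does depth beat width?

Regression on the target (1) gives one precise answer. No training procedure whose output stays in $\mathcal G_L(N^{o(1)})$ has limiting population loss below $\mathcal E_L$. This holds for every optimizer, sample size, training time and hidden width. The obstruction comes from feature diversity, since setting $c=0$ in (4) makes every $\mathcal E_L$ vanish.

### 3.3 Which assumptions matter?

Some constraint on the approximant is necessary, because one unrestricted block is a universal approximator. Condition (3) with $B=N^\gamma$ is much stronger than a general polynomial bound on the weights. Our results therefore do not cross the barrier of Vardi and Shamir.

The proof also needs a growing input dimension, and it compares functions. It neither proves nor contradicts the estimates of Zhou and Bordelon for macroscopic training statistics at fixed input dimension. The target is at initialization, and normalization layers and attention are not treated.

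## 4 Conclusion

For initialized networks in the SDE scaling on high-dimensional Gaussian inputs, system (4) gives the exact cost of replacing depth by width under spectral constraints. For deep ReLU targets, this cost decays much faster than the cost of sliding, but it is positive at every depth.

Our construction uses $LK$ hidden units. If only $K$ are allowed, the optimum lies between $\mathcal E_L$ and the error of sliding, and we have not determined its order. Extending the formula to trained targets is also open.

## Statement on AI assistance

This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

## A Conventions and Gaussian calculations

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the Frobenius norm, the nuclear norm and the largest absolute entry. The variable $\xi$ is standard Gaussian.

In Appendices A–C, $J$ is fixed. Block $j$ may have any width $M_j$, provided that $\sum_jM_j=K$ and $M_j/K\to1/J$. The Euler iterates of (4) are $C(j)$ and $R_\ell(j)$. In formulas for block $j$, an omitted argument means $j-1$.

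Let $\Omega$ be the event that all target matrices have operator norm below a sufficiently large constant. Standard Gaussian matrix bounds give $\mathbb P(\Omega)\to1$.

### A.1 The recursion is ordered and continuous

Mehler's formula gives $\kappa_C(r)=\sum_m a_m^2(r/C)^m$, where $a_m$ are the normalized Hermite coefficients of $\phi(\sqrt C\,\cdot)$. Hence $\kappa_C$ is nonnegative, nondecreasing and convex on $[0,C]$. It is strictly convex unless $\phi$ is affine. Its Taylor series at any $\rho\in[0,C)$ converges to it on $[\rho,C]$.

Gaussian integration by parts gives $\kappa_C^{(d)}(r)=\mathbb E[\phi^{(d)}(Z)\phi^{(d)}(Z')]$. This holds for $d=1$, and for every $d$ when $\phi$ is smooth with bounded derivatives.

If $R_{-1}\le R_{\ell-1}\le R_\ell$, convexity places the bracket in (4) between $\kappa_C(R_{\ell-1})$ and $\kappa_C(R_\ell)$. Induction on $j$ gives

$$
0\le R_{-1}\le R_0-1,\qquad R_0\le R_1\le\dots\le C,\qquad R_\ell(j)=C(j)\ \text{ for }\ell\ge j. \tag{6}
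$$

For a 1-Lipschitz function $\psi$, define $\mathsf P_s\psi(t)=\mathbb E\,\psi(t+s\xi)$. This function is 1-Lipschitz. For $s>0$, integration by parts against Hermite polynomials gives

$$
|\mathsf P_s\psi-\psi|\le s,\qquad |(\mathsf P_s\psi)^{(d)}|\le d!\,s^{1-d}\quad(d\ge1). \tag{7}
$$

With $s^2=C-R_{-1}\ge1$, we have

$$
\kappa_C'(R_{-1})=\mathbb E\bigl[(\mathsf P_s\phi)'(\sqrt{R_{-1}}\,\xi)^2\bigr],\qquad (\mathsf P_s\phi)'(t)=\frac1s\,\mathbb E[\xi\,\phi(t+s\xi)].
$$

Thus, on the region given by the inequalities in (6), the right side of (4) is jointly continuous in the state and in $\phi$ under uniform convergence.

### A.2 One block averages inner products

Let $P,P'$ have $N$ rows and $Q,Q'$ have $M_j$ rows, with a common number of columns. Suppose that they are jointly independent of $V_j$ and have Frobenius norms $O(\sqrt N)$ in probability. Then

$$
\frac{\langle P+V_jQ,\ P'+V_jQ'\rangle}{N}
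=\frac{\langle P,P'\rangle}{N}+\frac cJ\,\frac{\langle Q,Q'\rangle}{M_j}+o_{\mathbb P}(1). \tag{8}
$$

Indeed, the displayed terms give the conditional mean up to $o_{\mathbb P}(1)$. The linear and quadratic terms in $V_j$ have conditional variances $O_{\mathbb P}(N)$ before division by $N$.

In our applications, row $a$ of $Q$ and $Q'$ depends only on row $a$ of $U_j$ and on earlier quantities. The conditional law of large numbers then replaces $\langle Q,Q'\rangle/M_j$ by its single-row expectation. For independent inputs $x,x'$, this gives inductively

$$
\|h_j(x)\|^2/N\to C(j),\qquad \langle h_j(x),h_j(x')\rangle/N\to R_{-1}(j) \tag{9}
$$

in probability over weights and inputs.

On $\Omega$, every normalized inner product whose limit we take is bounded by a constant times $1+\|h_0(x)\|^2/N+\|h_0(x')\|^2/N$. This quantity is bounded in $L^2$. By uniform integrability, the limits also hold in probability after averaging over the inputs.

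## B A shallow network attains the bound

For block $j$ and level $\ell\ge-1$, put $\phi_{j,\ell}=\mathsf P_s\phi$ with $s^2=C-R_\ell$. Start from $h_0^{-1}=0$ and $h_0^\ell=h_0$ for $\ell\ge0$. With $z_j^\ell=U_jh_{j-1}^\ell$, define

$$
\begin{aligned}
h_j^{-1}&=h_{j-1}^{-1}+V_j\bigl[\phi_{j,-1}(z_j^{-1})\bigr],\\
h_j^\ell&=h_{j-1}^\ell+V_j\bigl[\phi_{j,\ell-1}(z_j^{\ell-1})+\phi_{j,-1}'(z_j^{-1})\odot(z_j^\ell-z_j^{\ell-1})\bigr].
\end{aligned}\tag{10}
$$

The approximant is $G^L(x)=h_J^L$.

**The construction has $L$ blocks.** Level $-1$ does not depend on $x$. For $\ell\ge1$, stack the vectors $\phi_{j,\ell-1}(z_j^{\ell-1})$ over $j$ into $p^\ell\in\mathbb R^K$. By induction on $\ell$ and $j$, every $h_j^\ell$ and $z_j^\ell$ is an affine function of $(h_0,p^1,\dots,p^\ell)$. On $\Omega$, the linear parts have norms bounded independently of $N$.

Use a residual stream with slots for $h_0,p^1,\dots,p^L$. Block $\ell$ reads $z^{\ell-1}$, with constant terms absorbed into its activations, and writes $p^\ell$ into its empty slot. The output map reads $h_J^L$. Hence $G^L\in\mathcal G_L(B_0)$ on $\Omega$, with the stated widths.

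**The levels are orthogonal projections.** Set $h^\infty=h$ and $R_\infty=C$. We claim that

$$
\langle h_j^\ell,h_j^{\ell'}\rangle/N\to R_{\min(\ell,\ell')}(j),\qquad \ell,\ell'\in\{-1,\dots,L,\infty\}. \tag{11}
$$

This holds for $j=0$. Suppose that it holds for $j-1$. The preactivations of one unit then converge to a Gaussian vector $(Z_{-1},\dots,Z_L,Z_\infty)$ with independent increments and variances $R_\ell$.

Let $\mathcal F_\ell=\sigma(Z_{-1},\dots,Z_\ell)$, and define

$$
\mathcal H_{-1}=L^2(\mathcal F_{-1}),\qquad
\mathcal H_\ell=L^2(\mathcal F_{\ell-1})\oplus L^2(\mathcal F_{-1})\,(Z_\ell-Z_{\ell-1}).
$$

These spaces are nested, because $\mathcal H_\ell\subseteq L^2(\mathcal F_\ell)\subseteq\mathcal H_{\ell+1}$. Independence of increments and Gaussian integration by parts give

$$
\begin{aligned}
\mathbb E[\phi(Z_\infty)\mid\mathcal F_{\ell-1}]&=\phi_{j,\ell-1}(Z_{\ell-1}),\\
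\mathbb E[\phi(Z_\infty)(Z_\ell-Z_{\ell-1})\mid\mathcal F_{-1}]&=(R_\ell-R_{\ell-1})\,\phi_{j,-1}'(Z_{-1}).
\end{aligned}
$$

Therefore the limiting bracket $X_\ell$ in (10) is the projection of $X_\infty=\phi(Z_\infty)$ onto $\mathcal H_\ell$. It follows that $\mathbb E[X_\ell X_{\ell'}]=\mathbb E X_{\min(\ell,\ell')}^2$. Moreover, $\mathbb EX_{-1}^2=\kappa_C(R_{-1})$, $\mathbb EX_\infty^2=\kappa_C(C)$, and

$$
\mathbb EX_\ell^2=\kappa_C(R_{\ell-1})+\kappa_C'(R_{-1})(R_\ell-R_{\ell-1})\qquad(0\le\ell\le L).
$$

The brackets are continuous with at most linear growth, so (8) proves (11). Consequently $\|F-G^L\|_{\rm rms}^2\to C(J)-R_L(J)=\mathcal E_L$ in probability. ∎

## C No admissible network does better

Call a network **$A$-regular**, for $A\ge2$, if it satisfies (3) with $B=A$, its activations are smooth, and

$$
\sup|\psi_a^{(d)}|\,\|u_a\|^{d-1}\le d!\,A^{d-1}\qquad(d\ge1).
$$

Here $u_a$ is the incoming row of unit $a$, and $v_a$ will denote its outgoing column.

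Until the last step, we replace the target activation by $\mathsf P_\delta\phi$ for a fixed $\delta>0$, keeping the same notation. By (7), this target is $A$-regular on $\Omega$ for a constant $A$.

### C.1 Derivatives decompose over trees

A *tree on a finite set $I$* is a rooted tree whose leaves are labelled by $I$. Its other vertices, called *branch points*, each have at least two unordered children. We use the following terms.

- A *cluster* is the set of leaves below a vertex.
- A *bundle* is a nonempty union of clusters of children of one branch point.
- The *height* $\operatorname{ht}T$ is the largest number of branch points on a path from the root to a leaf. Equivalently, it is the length of the longest chain of clusters having at least two elements.
- Two sets *cross* if they intersect and neither contains the other.

**Lemma 1.** *Let $T,T'$ be trees on $I$. If a cluster $P$ of $T$ is not a cluster of $T'$, then some bundle of $T'$ crosses $P$.*

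*Proof.* Let $P'$ be the smallest cluster of $T'$ containing $P$. By minimality, at least two of its children meet $P$. Since $P'\ne P$, some child $S_0$ is not contained in $P$. If $S_0$ meets $P$, take $S=S_0$. Otherwise, add to $S_0$ one child that meets $P$. In both cases $S$ meets $P$, is not contained in $P$, and omits a child that meets $P$. ∎

For a smooth network (2), define tensors $Y_{\ell,T}(x)\in\mathbb R^n\otimes(\mathbb R^D)^{\otimes I}$. Set $Y_{0,T}=W_{\rm in}$ for a single leaf and $Y_{0,T}=0$ otherwise. If the root of $T$ has subtrees $T_1,\dots,T_d$, set

$$
Y_{\ell,T}=\bigl(\mathrm{Id}+\tilde V_\ell\operatorname{diag}(\psi_a')\tilde U_\ell\bigr)Y_{\ell-1,T}
+\sum_a\psi_a^{(d)}\,v_a\otimes\bigotimes_{i=1}^d u_a^\top Y_{\ell-1,T_i}. \tag{12}
$$

The sum runs over the units of block $\ell$ and is absent for a single leaf. Derivatives are evaluated at the current preactivations.

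Faà di Bruno's formula expresses a derivative of $\psi_a(u_a^\top y)$ as a sum over set partitions. The partition with one part gives the Jacobian term in (12). A partition with at least two parts, together with a tree on each part, specifies exactly one tree. With $G_T=W_{\rm out}Y_{L,T}$, induction therefore gives

$$
\nabla^kG=\sum_{T\text{ on }[k]}G_T,\qquad G_T=0\ \text{ if }\operatorname{ht}T>L. \tag{13}
$$

For the target, we write $H_{j,T}$ for the tensors (12) and $F_T=H_{J,T}$.

For a nonempty $S\subseteq I$, the *flattening* $Y^{(S)}$ is the matrix whose columns are indexed by the tensor indices in $S$. Its rows are indexed by all other indices, including the output. We write $\|Y\|=\|Y^{(I)}\|$.

### C.2 Bundles have small nuclear norm at every hidden width

**Lemma 2.** *For each $k,L$ there is $p=p(k,L)$ with the following property. For every $A$-regular network with $L$ blocks, every $x$, every tree $T$ with at most $k$ leaves, and every bundle $S$ of $T$,*

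$$
\|G_T(x)\|\le A^p,\qquad \|G_T(x)^{(S)}\|_*\le A^pN.
$$

*Proof.* We prove bounds of this form for $Y_{\ell,T}$ by induction on $\ell$. They hold at $\ell=0$, since a single leaf has no bundles. The first term of (12) multiplies either norm by at most $1+A$.

Suppress the index $\ell-1$ and write the second term as

$$
X=\sum_a v_a\otimes(u_a^\top Y_{T_1})\otimes w_a,\qquad
w_a=\psi_a^{(d)}\bigotimes_{i\ge2}u_a^\top Y_{T_i}.
$$

Regularity gives $\|w_a\|\le\omega:=d!\,A^{d-1}\prod_{i\ge2}\|Y_{T_i}\|$. Let $W$ have rows $e_a\otimes w_a$, where $e_a$ are the standard basis vectors. These rows are orthogonal, so $\|W\|\le\omega$. The factorization $X=\tilde VW(\tilde UY_{T_1}\otimes\mathrm{Id})$ gives

$$
\|X\|\le A\omega\|Y_{T_1}\|.
$$

If $S$ is a bundle at the root, each summand of $X^{(S)}$ has rank at most one. Also,

$$
\sum_a\|v_a\|\|u_a\|\le\|\tilde V\|_F\|\tilde U\|_F\le nA\le A^2N.
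$$

Hence $\|X^{(S)}\|_*\le A^2N\omega\|Y_{T_1}\|$.

Otherwise, $S$ is a bundle of one subtree, which we label $T_1$. Then $X$ is obtained from $Y_{T_1}$ by applying $(\tilde V\otimes\mathrm{Id})W^\top\tilde U$ to its output index. This map acts only on the row side of the flattening, so $\|X^{(S)}\|_*\le A\omega\|Y_{T_1}^{(S)}\|_*$.

These estimates close the induction. The output map contributes one more factor $A$. ∎

### C.3 Crossing flattenings of the target have small operator norm

Consider an unrooted tree with at least one edge, and call its degree-one vertices *legs*. Give each vertex an index, each edge a matrix $M_e$, and each internal vertex a vector $g_v$. The associated *tree tensor* is

$$
\sum_{\text{internal indices}}\ \prod_v g_v(i_v)\prod_{e=\{v,w\}}M_e(i_v,i_w).
$$

Color the legs red and blue, using both colors. Flatten the tensor with blue rows and red columns. Part (a) below is a bound of the type studied by Mingo and Speicher (2012).

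**Lemma 3.** *(a) This flattening has operator norm at most $\prod_v\|g_v\|_{\max}\prod_e\|M_e\|$.*

*(b) Suppose that an edge $e$ joins two vertices of degree at least three, and that both colors occur on each side of $e$. Then $\|M_e\|$ may be replaced by $\|M_e\|_{\max}$ in this bound.*

*Proof.* For (a), induct on the number of internal vertices. A single edge is immediate. Otherwise, split the tree at an internal vertex $v$, giving each branch a copy of $v$ as a new leg.

There are at least two branches, each contains an original leg, and both colors occur. We can therefore choose two distinct branches, the first with a blue leg and the second with a red leg. For a fixed index $a$ at $v$, let $X_a$ and $Y_a$ be their flattened slices. Let $Z_a$ be $g_v(a)$ times the tensor product of the other branches' flattened slices.

The full flattening is $\sum_aX_a\otimes Y_a\otimes Z_a$. After tensoring with identities, it factors as a block row, a block diagonal matrix and a block column. Its norm is thus at most

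$$
\bigl\|[X_1\ X_2\ \cdots]\bigr\|\cdot\max_a\|Z_a\|\cdot\bigl\|[Y_1^\top\ Y_2^\top\ \cdots]\bigr\|.
$$

The first factor is the norm of the first branch with its new leg red. The last is the norm of the second branch with its new leg blue. Each remaining slice is a submatrix of a flattening of its branch, and we can color the new leg so that both colors occur. The induction hypothesis applies to every factor, proving (a).

For (b), write $e=\{v,w\}$ and split at $v$. Choose the two distinguished branches among those not containing $e$, as the hypotheses allow. The slice of the branch through $e$ is a tree tensor on the side of $w$, with $g_w$ replaced by $g_w(\cdot)M_e(a,\cdot)$. The vertex $w$ remains internal and both colors occur. Applying (a) to this slice gives the factor $\|M_e\|_{\max}$. ∎

**Proposition 4.** *Fix $k$ and $L'$. With probability tending to one, the following holds for every $A\ge2$ and every $A$-regular network $G$ with $L'$ blocks. If $T,T'$ are trees on $[k]$ and some cluster of $T$ is not a cluster of $T'$, then*

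$$
\bigl|\langle\mathbb E_xF_T,\ \mathbb E_xG_{T'}\rangle\bigr|\le O(1)\,A^{p(k,L')}N^{2/3}.
$$

*Proof.* Let $\Pi_{j,i}(x)=\partial h_j/\partial h_i$. Unrolling (12) writes $F_T(x)$ as a sum of at most $J^k$ tree tensors. Each assigns target blocks to the branch points, strictly increasing toward the root. A branch point with $d$ children in block $j$ carries the vector $\phi^{(d)}(U_jh_{j-1})$. The edge matrices are:

- $U_j\Pi_{j-1,0}$, from a leaf to a branch point in block $j$;
- $U_j\Pi_{j-1,i}V_i$, between branch points in blocks $i<j$;
- $\Pi_{J,j}V_j$, from the root in block $j$ to the output leg.

On $\Omega$, these matrices have bounded operator norms and the vertex vectors have bounded entries. Put

$$
\mu(x)=\max_{1\le i<j\le J}\|U_j\Pi_{j-1,i}(x)V_i\|_{\max},
$$

with $\mu=0$ if $J=1$. The matrix $\Pi_{j-1,i}(x)V_i$ is independent of $U_j$. Whenever the earlier blocks obey the bounds of $\Omega$, the entries in this maximum are conditionally centered Gaussians of variance $O(1/N)$. Hence $\mathbb E[\mu\mathbf 1_\Omega]=O(\sqrt{\log N/N})$. By Markov's inequality, $\mathbb E_x\mu\le N^{-1/3}$ with probability tending to one. This event does not involve $G$.

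By Lemma 1, a bundle $S$ of $T'$ crosses a cluster $P$ of $T$. Color $S$ red and all other legs blue. The edge above $P$ joins two branch points, each of degree at least three. Below it lie the red set $P\cap S$ and the blue set $P\setminus S$. Above it lie the red set $S\setminus P$ and the blue output leg.

Lemma 3(b) gives $\|F_T(x)^{(S)}\|=O(\mu(x))$. Duality of the operator and nuclear norms, together with Lemma 2, gives

$$
|\langle F_T(x),G_{T'}(x')\rangle|\le O(\mu(x))\,A^pN
$$

for all $x,x'$. Averaging over both inputs completes the proof. ∎

### C.4 Tree energies solve the same recursion

**Lemma 5.** *For each tree $T$, $\|\mathbb E_xF_T\|_F^2/N$ converges in probability to a constant $q_T\ge0$, and*

$$
\sum_{k\ge1}\frac1{k!}\sum_{\substack{T\text{ on }[k]\\ \operatorname{ht}T>L}}q_T=\mathcal E_L. \tag{14}
$$

*Proof.* For independent inputs, we show that $\langle H_{j,T}(x),H_{j,T}(x')\rangle/N\to q_T(j)$. Initially, $q_T(0)$ is one for a single leaf and zero otherwise. The recursion is

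$$
q_T(j)=q_T(j-1)+\frac cJ\Bigl[\kappa_C'(R_{-1})\,q_T(j-1)+\kappa_C^{(d)}(R_{-1})\prod_{i=1}^dq_{T_i}(j-1)\Bigr], \tag{15}
$$

with the last term absent for a single leaf.

To prove it, write (12) as $H_{j,T}=H_{j-1,T}+V_jQ$. Suppressing the index $j-1$, the row of $Q$ associated with $u\sim\mathcal N(0,I_N/N)$ is

$$
\phi'(u^\top h)\,u^\top H_T+\phi^{(d)}(u^\top h)\bigotimes_iu^\top H_{T_i}.
$$

Condition on the inputs and on earlier blocks obeying the bounds of $\Omega$. Lemma 2 bounds the operator norms of all the $H$ tensors. The inner product of the rows for $x$ and $x'$ contains two kinds of terms.

The two matching terms contain quadratic forms $u^\top H_{T''}(x)H_{T''}(x')^\top u$, where $T''$ is $T$ or one of the $T_i$. Each has conditional variance $O(1/N)$, and its conditional mean tends to $q_{T''}(j-1)$.

Each mixed term is a bounded factor times $\Gamma(u,\dots,u)$. Here $\Gamma=H_T(x)\bigl(\bigotimes_iH_{T_i}(x')\bigr)^\top$, up to exchanging the inputs. This tensor has order $d+1\ge3$ and satisfies $\|\Gamma\|_F^2=O(N)$. In Wick's formula for the second moment, a pairing takes $t\le(d+1)/2$ traces within each copy of $\Gamma$ and matches the remaining indices. Each trace multiplies the Frobenius norm by at most $\sqrt N$. Thus

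$$
\mathbb E_u\Gamma(u,\dots,u)^2=O\bigl(N^{-(d+1)}N^{(d+1)/2}N\bigr)=O(N^{-1/2}).
$$

All conditional moments of the row inner product are bounded. Equations (8) and (9), with the formula for $\kappa_C^{(d)}$, now give (15). Averaging over $x,x'$ proves the first claim, with $q_T=q_T(J)$.

Next, define

$$
\Sigma_\ell(j)=\sum_{k\ge1}\frac1{k!}\sum_{\substack{T\text{ on }[k]\\ \operatorname{ht}T\le\ell}}q_T(j),\qquad \Sigma_{-1}=0.
$$

A tree of height at most $\ell$ and root degree $d$ is an unordered collection of $d$ trees of height at most $\ell-1$ on a partition of its labels. All terms in (15) are nonnegative, so we may sum them to obtain

$$
\Sigma_\ell(j)=\Sigma_\ell+\frac cJ\Bigl[\kappa_C'(R_{-1})\Sigma_\ell+\sum_{d\ge2}\kappa_C^{(d)}(R_{-1})\frac{\Sigma_{\ell-1}^d}{d!}\Bigr].
$$

Taylor expansion in (4) shows that $R_\ell-R_{-1}$ satisfies the same recursion, with the same initial values. Hence $\Sigma_\ell=R_\ell-R_{-1}$. By (6), $\Sigma_\ell(J)=C(J)-R_{-1}(J)$ for all $\ell\ge J$. Subtracting $\Sigma_L(J)$ gives (14). ∎

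### C.5 Combining the estimates

Let $G\in\mathcal G_L(B)$ with $B=N^\gamma$, and put $A=(1+B)^{L+3}$. Replace each activation $\psi_a$ by $\mathsf P_{\|u_a\|/A}\psi_a$. If $u_a=0$, use the constant $\psi_a(0)$. By (7), the resulting network $\hat G$ is $A$-regular.

Each block changes uniformly by at most $\|\tilde V\|\|\tilde U\|_F/A\le B\sqrt{BN}/A$, and each block is $(1+B)$-Lipschitz. Therefore

$$
\|G-\hat G\|_{\rm rms}\le L/(1+B)\to0
$$

uniformly over the class.

For a smooth function $f$ with bounded derivatives of every positive order, Parseval's identity for Hermite polynomials takes the form (Stroock, 1987)

$$
\mathbb E_x\|f(x)\|^2=\sum_{k\ge0}\frac1{k!}\|\mathbb E_x\nabla^kf\|_F^2.
$$

Fix $k_0$, and let $\Theta_k$ be the sum of $\mathbb E_xF_T$ over trees on $[k]$ of height greater than $L$. Using $\|X\|_F^2\ge2\langle X,\Theta\rangle-\|\Theta\|_F^2$ gives

$$
\|F-\hat G\|_{\rm rms}^2\ge\sum_{k=1}^{k_0}\frac{2\langle\mathbb E_x\nabla^kF,\Theta_k\rangle-\|\Theta_k\|_F^2-2\langle\mathbb E_x\nabla^k\hat G,\Theta_k\rangle}{k!\,N}.
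$$

By (13), $\hat G$ contributes only trees of height at most $L$. Such a tree cannot contain all the clusters of a taller tree. Proposition 4 therefore bounds the last inner product by $O(A^pN^{2/3})$, where $p=\max_{k\le k_0}p(k,L)\ge1$. This is $o(N)$ uniformly in $G$ if $\gamma\le1/(4p(L+3))$.

Of any two distinct trees on $[k]$, one has a cluster that the other lacks. Applying Proposition 4 with $G=F$ shows that the corresponding target tensors have inner product $o_{\mathbb P}(N)$. By Lemma 5, both $\langle\mathbb E_x\nabla^kF,\Theta_k\rangle/N$ and $\|\Theta_k\|_F^2/N$ converge to $\sum_{\operatorname{ht}T>L}q_T$. Hence

$$
\operatorname{err}_L(N^\gamma)\ge\sum_{k\le k_0}\frac1{k!}\sum_{\substack{T\text{ on }[k]\\ \operatorname{ht}T>L}}q_T-o_{\mathbb P}(1).
$$

By (14), the sum tends to $\mathcal E_L$ as $k_0\to\infty$.

Finally, undo the smoothing of the target. On $\Omega$, this changes $F$ by $O(\delta)$ in $\|\cdot\|_{\rm rms}$, and so changes $\sqrt{\operatorname{err}_L}$ by $O(\delta)$. By Appendix A.1, $\mathcal E_L$ is continuous as $\delta\to0$. Choosing first $\delta$, then $k_0$, and then $\gamma$ proves the lower bound. Together with Appendix B, this proves Result 1 for fixed $J$. ∎

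## D Sliding reduces diverging depth to fixed depth

Let $J\to\infty$ and fix $m$. Divide the blocks into $m$ consecutive groups whose sizes differ by at most one. Let $j_*$ be the last index before the group containing $j$. The glued network $F^{[m]}=\tilde h_J$ is given by

$$
\tilde h_0=h_0,\qquad \tilde h_j=\tilde h_{j-1}+V_j\phi(U_j\tilde h_{j_*}).
$$

Expectations in this appendix cover both weights and inputs. Put $c_N=\beta_0^2N/K$.

Each $V_j$ is centered and independent of $U_j$ and of all earlier quantities, so the increments are orthogonal. Grönwall's inequality gives $1\le\mathbb E\|h_j\|^2/N=O(1)$, and therefore $\mathbb E\|h_{j-1}-h_{j_*}\|^2/N=O(1/m)$.

With $d_j=\mathbb E\|h_j-\tilde h_j\|^2/N$ and an independent $u\sim\mathcal N(0,I_N/N)$, orthogonality also gives

$$
\begin{aligned}
d_j-d_{j-1}&=\frac{c_N}{J}\,\mathbb E\bigl(\phi(u^\top h_{j-1})-\phi(u^\top\tilde h_{j_*})\bigr)^2,\\
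\frac1N\mathbb E\|h_{j-1}-\tilde h_{j_*}\|^2&=d_{j_*}+\frac1N\mathbb E\|h_{j-1}-h_{j_*}\|^2.
\end{aligned}\tag{16}
$$

Thus $d_j\le(1+c_N/J)d_{j-1}+O(1/(mJ))$, and

$$
\mathbb E\|F-F^{[m]}\|_{\rm rms}^2=O(1/m). \tag{17}
$$

The network $F^{[m]}$ satisfies the fixed-depth assumptions of Appendices A–C.

The Euler polygons for $(C,R_{-1},\dots,R_L)$ stay in a compact part of the region (6), where the vector field is continuous. By Arzelà–Ascoli, their subsequential limits exist and solve (4). The solution is unique, one equation at a time. Indeed, $\kappa_C(C)$ is locally Lipschitz for $C\ge1$, the function $\kappa_C(r)$ is 1-Lipschitz in $r$, and each remaining equation is affine in its own unknown. The Euler values therefore converge as $m\to\infty$.

Distance to $\mathcal G_L(B)$ is 1-Lipschitz in the target. Taking $m$ large and applying Markov's inequality to (17) proves Result 1 for $J\to\infty$. ∎

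**The sliding rate is sharp for ReLU.** The identity $t=\phi(t)-\phi(-t)$ and the symmetry of $u$ give

$$
\mathbb E_u\bigl(\phi(u^\top y)-\phi(u^\top y')\bigr)^2\ge\frac{\|y-y'\|^2}{4N}.
$$

Also, $\mathbb E\|h_{j-1}-h_{j_*}\|^2/N\ge c_N(j-1-j_*)/(2J)$. Summing (16) yields

$$
d_J\ge\frac{c_N^2}{8J^2}\sum_j(j-1-j_*)\to\frac{c^2}{16m}.
$$

With (17), this proves the second assertion of Result 2.

## E Consequences of the scalar recursion

### E.1 The ReLU error is factorial

For ReLU, the arc-cosine formula (Cho and Saul, 2009) can be written as

$$
\kappa_C(Cr)=\frac C2\Bigl(r+\frac1\pi\int_r^1\arccos s\,ds\Bigr).
$$

Hence $C=e^{c\tau/2}$, and the angle defined by $\cos\theta=R_{-1}/C$ satisfies (5). Put $e_\ell=1-R_\ell/C$. By (6), $0\le e_\ell\le e_{-1}$ and $e^{-c/2}\le e_{-1}=1-\cos\theta\le1$.

Change the depth variable to $t=\frac c{2\pi}\int_0^\tau\theta$. Equation (5) gives $\frac d{dt}\log(\sin\theta-\theta\cos\theta)=-1$, so $t$ ranges over $[0,\Lambda]$. For $\ell\ge0$, system (4) becomes

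$$
\frac{de_\ell}{dt}+e_\ell=e_{\ell-1}-\frac1\theta\int_0^{e_{\ell-1}}\arccos(1-s)\,ds,\qquad e_\ell(0)=0. \tag{18}
$$

In particular, $de_\ell/dt\le e_{\ell-1}$. Induction gives $e_\ell(t)\le t^{\ell+1}/(\ell+1)!$, which proves the upper bound.

The function $\arccos(1-s)/\sqrt s=2\arcsin(\sqrt{s/2})/\sqrt s$ is increasing. Thus $\arccos(1-s)\le\theta\sqrt{s/e_{-1}}$ for $s\le e_{-1}$. The right side of (18) is consequently at least

$$
e_{\ell-1}\Bigl(1-\tfrac23\sqrt{e_{\ell-1}/e_{-1}}\Bigr)\ge\chi_\ell\,e_{\ell-1},\qquad
\chi_\ell=\max\Bigl\{\tfrac13,\ 1-\tfrac23\sqrt{e^{c/2}\Lambda^\ell/\ell!}\Bigr\}.
$$

Since $\sum_\ell(1-\chi_\ell)<\infty$, the product $\chi=\prod_{\ell\ge0}\chi_\ell$ is positive. We have $\frac d{dt}(e^te_\ell)\ge\chi_\ell\,e^te_{\ell-1}$ and $e^te_{-1}\ge e^{-c/2}$. Repeated integration gives

$$
\mathcal E_L=e^{c/2}e_L(\Lambda)\ge\chi\,e^{-\Lambda}\frac{\Lambda^{L+1}}{(L+1)!}.
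$$

This completes the proof of Result 2. ∎

### E.2 Consecutive depths are separated

Let $\Delta_\ell=R_\ell-R_{\ell-1}$. By (6), $\Delta_0\ge1$. For $\ell\ge1$,

$$
\Delta_\ell(j)\ge\frac cJ\bigl[\kappa_C(R_{\ell-1})-\kappa_C(R_{\ell-2})-\kappa_C'(R_{-1})\Delta_{\ell-1}\bigr],
$$

with the right side evaluated at step $j-1$. If $\phi$ is not affine, strict convexity makes this positive whenever $\Delta_{\ell-1}(j-1)>0$. Hence $\Delta_\ell(j)>0$ for $0\le\ell\le j$. Since $\mathcal E_{\ell-1}-\mathcal E_\ell=\Delta_\ell(J)$ and $R_J(J)=C(J)$, Result 3(a) follows.

For (b), first note that a sum of members of $\mathcal G_L(B)$ and $\mathcal G_L(B')$ belongs to $\mathcal G_L(B+B')$. To see this, apply the rescaling

$$
(\tilde U,\tilde V,\psi)\mapsto\bigl(s\tilde U,\ \tilde V/s,\ s\psi(\cdot/s)\bigr)
$$

to make each incoming norm at most one and each outgoing norm at most $B$ or $B'$. Then run the two networks in separate residual coordinates.

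Take a ReLU target with $J=L+1$, and set

$$
\sigma=\|F-G^L\|_{\rm rms},\qquad F^\star=(F-G^L)/\sigma.
$$

By Appendix B and part (a), $\sigma^2\to\mathcal E_L>0$ in probability. After padding $G^L$ with an identity block, we have $F^\star\in\mathcal G_{L+1}(B_0)$ for a constant $B_0$, with probability tending to one.

For $G\in\mathcal G_L(N^\gamma)$ and large $N$, the map $G^L+\sigma G$ belongs to $\mathcal G_L(N^{2\gamma})$. Therefore

$$
\|F^\star-G\|_{\rm rms}^2\ge\operatorname{err}_L(N^{2\gamma})/\sigma^2.
$$

By Result 1, for sufficiently small $\gamma$ the right side is at least $1-\varepsilon$ with probability bounded away from zero. Any realization in both events proves Result 3(b). ∎
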